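# A Short Proof of Convergence for Q-learning under Model Mismatch

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Roy, Xu and Pokutta that *robust Q-learning* converges with probability 1 to an approximately optimal robust policy. The hypotheses and the error bound are unchanged, and updates may be asynchronous. The proof divides the error by its own running maximum. The upper limit $L$ of this ratio is at most 1 by construction, and Kronecker's lemma gives $L\le\kappa L$ with $\kappa<1$. Boundedness and convergence of the iterates follow together. No stochastic approximation theorem is used, and the only probabilistic input is the convergence of $L^2$-bounded martingales.

## 1 Introduction

A reinforcement learning agent is often trained on a simulator whose transitions differ from those of the environment in which it will act. Robust Markov Decision Processes (MDPs) [7, 10] account for this by charging a policy its worst cost over a set of models. Roy, Xu and Pokutta [12] gave a version of Q-learning for the *model-free* case, in which this set is centered at the unknown transition probabilities of the simulator. Their main result [12, Theorem 3.3] states that the algorithm converges when $\vartheta(1+\beta)<1$, with relative error at most $\vartheta\beta/(1-\vartheta(1+\beta))$. Here $\vartheta$ is the discount factor, and $\beta$ is the distance between the true uncertainty sets and the proxies used by the algorithm.

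The proof in [12] checks that the expected update is a contraction and then invokes the stochastic approximation theory of [2]. Most of the work lies in that citation. The noise grows with the iterates, and the iterates obey no deterministic bound (Remark 3.7). The classical argument therefore has two stages, one for almost sure boundedness and one for convergence. We replace both by a single estimate.

**Contribution.** This note contains the following.

1. We prove [12, Theorem 3.3] in full (Theorem 3.4). The stochastic approximation theory is replaced by one inequality for real sequences (Lemma 3.3). There is no separate stability argument, induction over epochs, Lyapunov function or limiting ODE.
2. We deduce that the same error bound holds for the true robust cost of the learned greedy policies, and that robust SARSA with vanishing exploration has the same limit.

The results of [12] on TD-learning and function approximation are not considered here.

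**Related Work.** The closest earlier proofs are those of Tsitsiklis [13], see also [2, Section 4.3], and of Jaakkola, Jordan and Singh [8]. Tsitsiklis proves boundedness by contradiction, using restarted averages of the noise divided by a piecewise constant scale that tracks the running maximum. He then proves convergence by induction over shrinking boxes. Both stages draw on a scalar stochastic approximation lemma. Jaakkola, Jordan and Singh use a chain of lemmas, one of which transfers convergence from a rescaled process to the original one. The idea of rescaling comes from these two papers. Our simplification is to put the running maximum into the weights of Kronecker's lemma and apply the contraction directly to the upper limit of the rescaled error.

Pairing martingale convergence with Kronecker's lemma follows Kolmogorov's proof of the strong law of large numbers. Karandikar, Rao and Vidyasagar use Kronecker's lemma for stochastic approximation, and the case $M_t\equiv1$ of Lemma 3.3 is essentially their Lemma 10 [9].

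Other approaches need more machinery or more structure. Borkar and Meyn [3] compare the iterates with a scaled ODE. The Lyapunov method [5, 16] smooths the maximum norm, and obtains almost sure convergence from the Robbins–Siegmund theorem. It also avoids a separate stability proof, but it treats asynchronous updates through assumptions on how states are sampled. Chandak [4] obtains finite-time bounds without smoothing, for a common step length of order $1/t$, with an induction to control the iterates. Elementary proofs for nominal Q-learning [1, 11] can rely on a deterministic bound on the iterates [6], which fails here. Wang and Zou [14] remove the condition on the discount factor, but for a different algorithm designed for contamination sets.

## 2 Preliminaries

Fix a set $\mathcal X$ of $n$ states, a finite set $\mathcal A$ of actions, real costs $c(i,a)$ and a discount factor $0<\vartheta<1$. On input $(i,a)$ the simulator returns a state drawn from an unknown vector $p_i^a$ in the probability simplex $\Delta_n$. We write $\|\cdot\|$ for the maximum norm and $\sigma_P(v):=\sup_{p\in P}p^\top v$ for the *support function* of $P\subseteq\mathbb R^n$.

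**Definition 2.1 (Uncertainty sets).** Each pair $(i,a)$ has a nonempty *confidence region* $U_i^a$ and a bounded *proxy region* $\widehat U_i^a\supseteq U_i^a$. The true and proxy uncertainty sets are
$$\mathcal P_i^a:=p_i^a+U_i^a,\qquad \widehat{\mathcal P}_i^a:=p_i^a+\widehat U_i^a,$$
and only the first is required to lie in $\Delta_n$. Their discrepancy is
$$\beta:=\max_{i,a}\ \sup_{y\in\widehat U_i^a}\ \inf_{x\in U_i^a}\|y-x\|_1 .$$

In [12] the proxy region arises by dropping the simplex constraints, which involve the unknown $p_i^a$.

For $Q\in\mathbb R^{\mathcal X\times\mathcal A}$ let $v_Q(i):=\min_aQ(i,a)$, and note that $\|v_Q-v_R\|\le\|Q-R\|$. For a policy $\pi:\mathcal X\to\mathcal A$ let $v_Q^\pi(i):=Q(i,\pi(i))$. We call $\pi$ *greedy* for $Q$ if $v_Q^\pi=v_Q$. The robust Bellman operators are
$$(TQ)(i,a):=c(i,a)+\vartheta\sigma_{\mathcal P_i^a}(v_Q),\qquad (T_\pi Q)(i,a):=c(i,a)+\vartheta\sigma_{\mathcal P_i^a}(v_Q^\pi).$$
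Since $\mathcal P_i^a\subseteq\Delta_n$, both are monotone $\vartheta$-contractions. Their fixed points $Q^*$ and $Q^\pi$ are the optimal robust Q-factors and the robust Q-factors of $\pi$ [7, 10].

Besides Banach's fixed point theorem we use three textbook facts, see e.g. [15, Chapter 12]. We recall the reason for each. In the first two, $x_t$ is a real sequence and $b_t$ is positive, nondecreasing and unbounded.

1. **Cesàro's lemma.** We have $\limsup_t b_t^{-1}\sum_{s=1}^t(b_s-b_{s-1})x_s\le\limsup_t x_t$. Indeed, the weights are nonnegative, each tends to 0, and their sum tends to 1.

2. **Kronecker's lemma.** If $\sum_tx_t$ converges, then $b_t^{-1}\sum_{s=1}^tb_sx_s\to0$. In terms of the partial sums $S_t$ this expression is $S_t-b_t^{-1}\sum_{s=1}^t(b_s-b_{s-1})S_{s-1}$, and Cesàro's lemma applies to $\pm S_{s-1}$.

3. **Martingale convergence.** Let $(\mathcal F_t)$ be a filtration. Let $\gamma_t$ be $\mathcal F_{t-1}$-measurable with $\sum_t\gamma_t^2<\infty$ almost surely. Let $\eta_t$ be $\mathcal F_t$-measurable with $\mathbb E[\eta_t\mid\mathcal F_{t-1}]=0$ and $\mathbb E[\eta_t^2\mid\mathcal F_{t-1}]\le K$ for a constant $K$. Then $\sum_t\gamma_t\eta_t$ converges almost surely. Indeed, keeping only the terms with $\gamma_1^2+\dots+\gamma_t^2\le N$ gives a martingale with second moments at most $KN$, which converges. Almost surely there is an integer $N$ for which every term is kept.

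## 3 Convergence of the robust exact algorithms

In this section we prove the main theorem for Q-learning and then adapt the argument to SARSA.

### 3.1 Robust Q-learning

Let $\mathcal F_{t-1}$ be the history before the samples of round $t\ge1$ are drawn. In that round each pair $(i,a)$ has an $\mathcal F_{t-1}$-measurable step length $\gamma_t=\gamma_t(i,a)\ge0$. It also has an $\mathcal F_t$-measurable sample $j_t=j_t(i,a)$ whose conditional law given $\mathcal F_{t-1}$ is $p_i^a$. Starting from any $Q_0$, and writing $v_t:=v_{Q_t}$, the *robust Q-iteration* of [12] is
$$Q_t(i,a):=(1-\gamma_t)Q_{t-1}(i,a)+\gamma_t\Big(c(i,a)+\vartheta\sigma_{\widehat U_i^a}(v_{t-1})+\vartheta v_{t-1}(j_t)\Big).\tag{1}$$
A common step length for all pairs gives the synchronous algorithm. In the asynchronous algorithm, a pair that is not visited in round $t$ has $\gamma_t=0$ and its sample is not used.

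**Definition 3.1 ($\varepsilon$-optimality [12]).** Q-factors $Q$, and a policy with these Q-factors, are *$\varepsilon$-optimal* if $\|Q-Q^*\|\le\varepsilon\|Q^*\|$.

The first lemma measures the effect of using the proxy sets. The upper bound in (2) is [12, Lemma 3.2], which we prove again.

**Lemma 3.2.** *Let $P=\mathcal P_i^a$ and $\widehat P=\widehat{\mathcal P}_i^a$. For all $v,w\in\mathbb R^n$,*
$$0\le\sigma_{\widehat P}(v)-\sigma_P(v)\le\beta\|v\|,\tag{2}$$
$$|\sigma_{\widehat P}(v)-\sigma_{\widehat P}(w)|\le(1+\beta)\|v-w\|.\tag{3}$$

*Proof.* The lower bound in (2) holds since $P\subseteq\widehat P$. For $q\in\widehat P$ and $p\in P$ we have $q^\top v\le\sigma_P(v)+\|q-p\|_1\|v\|$. Taking the infimum over $p$ and then the supremum over $q$ gives the upper bound. By (2) and $P\subseteq\Delta_n$,
$$\sigma_{\widehat P}(v)-\sigma_{\widehat P}(w)\le\sigma_{\widehat P}(v-w)\le(1+\beta)\|v-w\|,$$
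and (3) follows by symmetry. ∎

The second lemma is deterministic. It holds for every nondecreasing scale $M_t$, bounded or not, and this is why we will not need a stability argument.

**Lemma 3.3.** *Let $\gamma_t\ge0$ satisfy $\gamma_t\to0$ and $\sum_t\gamma_t=\infty$, and let $M_t>0$ be nondecreasing. Suppose that real sequences $d_t,h_t,\eta_t$ satisfy*
$$d_t=(1-\gamma_t)d_{t-1}+\gamma_tM_{t-1}(h_t+\eta_t)\tag{4}$$
*and that $\sum_t\gamma_t\eta_t$ converges. Then $\limsup_t|d_t|/M_t\le\limsup_t|h_t|$.*

*Proof.* After discarding finitely many terms, we may assume that every $\gamma_t<1$. Let $b_t:=\prod_{s=1}^t(1-\gamma_s)^{-1}$. Then $b_t-b_{t-1}=b_t\gamma_t\ge\gamma_t$, so $b_t$ is nondecreasing and unbounded. Multiplying (4) by $b_t$ gives
$$b_td_t-b_{t-1}d_{t-1}=b_tM_{t-1}\gamma_t(h_t+\eta_t).$$
We sum these identities, divide by $b_tM_t$, and use that $M_t$ is nondecreasing:
$$\frac{|d_t|}{M_t}\le\frac{|d_0|}{b_tM_0}+\frac1{b_t}\sum_{s=1}^t(b_s-b_{s-1})|h_s|+\frac1{b_tM_{t-1}}\left|\sum_{s=1}^tb_sM_{s-1}\,\gamma_s\eta_s\right|.$$
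The first term tends to 0. The second has upper limit at most $\limsup_t|h_t|$ by Cesàro's lemma. The third tends to 0 by Kronecker's lemma with the weights $b_sM_{s-1}$. ∎

We can now prove the main theorem.

**Theorem 3.4 (Roy, Xu and Pokutta).** *Suppose that for every pair $(i,a)$, almost surely, $\sum_t\gamma_t=\infty$ and $\sum_t\gamma_t^2<\infty$. If $\kappa:=\vartheta(1+\beta)<1$, then with probability 1 the iteration (1) converges to a deterministic limit $Q'$, which is $\varepsilon$-optimal for*
$$\varepsilon:=\frac{\vartheta\beta}{1-\vartheta(1+\beta)}.$$

*Proof.* We first identify the limit. By (3), the operator
$$(HQ)(i,a):=c(i,a)+\vartheta\sigma_{\widehat{\mathcal P}_i^a}(v_Q)$$
is a $\kappa$-contraction. Let $Q'$ be its fixed point. By (2),
$$\|Q'-Q^*\|\le\|HQ'-HQ^*\|+\|HQ^*-TQ^*\|\le\kappa\|Q'-Q^*\|+\vartheta\beta\|Q^*\|,$$
so $Q'$ is $\varepsilon$-optimal.

To prove convergence, define
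$$M_t:=\max\{1,\|Q_0-Q'\|,\dots,\|Q_t-Q'\|\},\qquad r_t:=\frac{\|Q_t-Q'\|}{M_t},\qquad L:=\limsup_tr_t\le1.$$
Fix $(i,a)$ and let $d_t:=Q_t(i,a)-Q'(i,a)$. Since $\sigma_{\widehat{\mathcal P}_i^a}(v)=(p_i^a)^\top v+\sigma_{\widehat U_i^a}(v)$, equation (1) is equation (4) with
$$h_t:=\frac{(HQ_{t-1}-HQ')(i,a)}{M_{t-1}},\qquad \eta_t:=\vartheta\,\frac{v_{t-1}(j_t)-(p_i^a)^\top v_{t-1}}{M_{t-1}}.$$
The contraction property gives $|h_t|\le\kappa r_{t-1}$. Since $M_{t-1}$ and $v_{t-1}$ are $\mathcal F_{t-1}$-measurable, $\mathbb E[\eta_t\mid\mathcal F_{t-1}]=0$. Moreover $|\eta_t|\le2\|Q_{t-1}\|/M_{t-1}\le2(1+\|Q'\|)$. By martingale convergence, $\sum_t\gamma_t\eta_t$ converges almost surely.

On almost every sample path, Lemma 3.3 now gives $\limsup_t|d_t|/M_t\le\kappa L$. Taking the maximum over the finitely many pairs $(i,a)$ yields $L\le\kappa L$, and hence $r_t\to0$. Whenever $M_t>M_{t-1}$ we have $r_t=1$, so $M_t$ is eventually constant. Therefore $\|Q_t-Q'\|=r_tM_t\to0$. ∎

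As in [12], the theorem measures the learned policy by the limiting table $Q'$. The same bound holds for its actual worst-case cost.

**Corollary 3.5.** *Under the hypotheses of Theorem 3.4, with probability 1 and for all large $t$, every policy $\pi$ that is greedy for $Q_t$ satisfies $\|Q^\pi-Q^*\|\le\varepsilon\|Q^*\|$.*

*Proof.* For large $t$, each of the finitely many strict inequalities between entries of $Q'$ also holds for $Q_t$. Then $\pi$ is greedy for $Q'$, and (2) gives $T_\pi Q'=TQ'\le HQ'=Q'$. Also $T_\pi Q^*\ge TQ^*=Q^*$. Iterating the monotone contraction $T_\pi$ in both inequalities gives $Q^*\le Q^\pi\le Q'$, and the claim follows from the bound on $Q'$. ∎

**Remark 3.6.** The convergence argument needs only two properties. The first is $\|HQ-Q'\|\le\kappa\|Q-Q'\|$ for all $Q$. The second is that the noise $M_{t-1}\eta_t$ has conditional mean zero and conditional variance at most a constant times $1+\|Q_{t-1}\|^2$. The same lines therefore prove the general convergence theorem for maximum norm contractions that is invoked in [12].

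**Remark 3.7.** The iterates of (1) need not obey a deterministic bound, even when $\beta=0$. Take two states, one action, zero costs, $\vartheta=3/4$ and $p_1=p_2=(1/2,1/2)$. Let
$$U_1=\widehat U_1=\{(x,-x):|x|\le1/2\},\qquad U_2=\widehat U_2=\{0\}.$$
Start from $Q_0=(1,0)$ and update both states with independent samples and $\gamma_t=1/(t+1)$. With probability $4^{-t}$, each state samples itself in all of the first $t$ rounds. On this event $Q_t(2)=0$ and $Q_t(1)=\prod_{s=1}^t(1+\gamma_s/8)$, which is unbounded in $t$.

### 3.2 Robust SARSA

Robust SARSA [12] replaces $v_{t-1}(j_t)$ in (1) by $Q_{t-1}(j_t,a_t)$. Given $\mathcal F_{t-1}$ and $j_t$, the action $a_t$ is drawn uniformly with a prescribed probability $\delta_t$, and otherwise minimizes $Q_{t-1}(j_t,\cdot)$. We include $a_t$ in the history $\mathcal F_t$.

**Corollary 3.8.** *Under the hypotheses of Theorem 3.4, if $\delta_t\to0$, then robust SARSA converges to $Q'$ with probability 1.*

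*Proof.* In (4), the sum $h_t+\eta_t$ gains the term
$$g_t:=\vartheta\,\frac{Q_{t-1}(j_t,a_t)-v_{t-1}(j_t)}{M_{t-1}}.$$
This term is bounded by $2(1+\|Q'\|)$ and is nonzero with conditional probability at most $\delta_t$. Hence $\bar g_t:=\mathbb E[g_t\mid\mathcal F_{t-1}]\to0$. Add $\bar g_t$ to $h_t$ and $g_t-\bar g_t$ to $\eta_t$. Then $\limsup_t|h_t|\le\kappa L$ still holds, and $\eta_t$ is still bounded with conditional mean zero. The rest of the proof of Theorem 3.4 is unchanged. ∎

**Remark 3.9.** The statement in [12, Corollary 3.6] places no condition on the exploration probability, but one is needed. Take one state, two actions with costs 0 and 1, and all regions equal to $\{0\}$, so that $Q^*=c$ and $\varepsilon=0$. For constant $\delta_t=\delta>0$ the expected SARSA target is a $\vartheta$-contraction with fixed point $c+\vartheta\delta/(2(1-\vartheta))$. By Remark 3.6 the iterates converge to this point, which differs from $Q^*$.
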